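# Learning Tree-to-Word Transducers with Copying and Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed copying bound and input rank, deterministic top-down tree-to-word transducers with regular look-ahead are learnable from polynomial time and data. Together these classes contain all MSO-definable tree-to-word transformations. The learner returns a transducer with the same copying bound, whose look-ahead automaton is described by Boolean circuits. A variant for targets without look-ahead returns an ordinary transducer without look-ahead. The characteristic sample has polynomially many examples, and its total size is polynomial in the size and the thickness of the target.

## 1 Introduction

A program that prints a structured document may reorder its parts, print a part twice, or inspect a subtree before deciding how to print it. A table of contents, for instance, requires a second visit to every section. This paper asks whether such programs can be inferred efficiently from pairs of inputs and outputs.

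Laurence, Lemay, Niehren, Staworko and Tommasi [16] gave a positive answer for sequential top-down tree-to-word transducers (STWs), which have none of these three abilities. Their learner receives an automaton for the domain, runs in polynomial time, and may abstain. The number of examples it needs is polynomial in the size of the canonical earliest transducer, which can be exponentially larger than an equivalent STW [15].

We extend their theorem to *$k$-copying* transducers with regular look-ahead, which visit each node at most $k$ times and in any order [10]. As $k$ varies, these define exactly the MSO-definable tree-to-word transformations [9]. For fixed $k$ and fixed input rank, our learner runs in polynomial time, never abstains, and returns a $k$-copying transducer. Its look-ahead automaton is given by circuits and may have exponentially many states. For targets without look-ahead we give a learner, with abstain, whose output is an ordinary $k$-copying transducer. Our bounds refer to an arbitrary transducer for the target, and they control the size of the examples as well as their number. For STWs the rank need not be fixed.

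These results belong to the line of work that starts with Gold [11] and de la Higuera [8]. Learners in this model exist for top-down tree-to-tree transducers [17] and for rational word functions [4], and both rest on a canonical machine. Mayer, Hamza and Kunčak [20] learn single-state STWs interactively. Tree-to-word transducers that reorder but do not copy have a normal form [3] and a polynomial equivalence test [5]. With copying, no canonical machine is known even on words [23]. Bojańczyk [6] learns MSO-definable word functions from queries, provided that the teacher reveals which input position produces each output letter. We use neither a canonical machine nor such origin information.

The proof begins with two known tools. Output words are read as numbers, as in the equivalence test of Seidl, Maneth and Kemper [22], and the resulting numerical function is learned from its Hankel matrix [1, 12, 19]. This predicts outputs but does not give a transducer. To obtain one, we name candidate states by boundedly many contexts and tuples of words, an idea from distributional learning [7, 25], and certify rules by linear algebra. The main difficulty is the look-ahead. The unknown automaton corresponds to a finite family of subspaces, similar to the linear hull of a weighted automaton [2], and the sample does not say which trees belong together. We show that lattice reduction yields a finite automaton that can replace the unknown one without identifying it. A separate cancellation argument, in the spirit of test sets for context-free languages [14, 20], shows that small examples suffice.

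## 2 Top-down tree-to-word transducers with copying

**Words and Trees.** We use a ranked input alphabet $\Sigma$ and a nonempty output alphabet $\Delta$. The size $|t|$ of a tree is its number of nodes. A *context* $C$ has one hole $x$, and $C[t]$ is the result of filling it with $t$. The size of an automaton, transducer or sample, alphabets included, is written $\|\cdot\|$. Unless stated otherwise, $k,r\ge1$ are constants and all ranks are at most $r$.

A tree automaton $D$ has initial states and transitions $\sigma\to f(\sigma_1,\dots,\sigma_m)$. We assume that $L(D)\ne\emptyset$ and that every state occurs in an accepting run. It is *unambiguous* if no tree has two accepting runs. In that case a tree has at most one run from any given state. Deterministic top-down automata (DTAs) and deterministic bottom-up automata are unambiguous.

**Transducers.** A *transducer* $N$ has a finite set $Q$ of states and a complete deterministic bottom-up automaton, its *look-ahead*. It also has two partial functions
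$$\mathit{init}(p)\in(\Delta\cup Q)^*,\qquad \delta(q,f,p_1,\dots,p_m)\in\big(\Delta\cup (Q\times\{1,\dots,m\})\big)^*,$$
where $p,p_i$ are look-ahead states and $f$ has rank $m$. Let $t_i$ have look-ahead state $p_i$. The output of $q$ on $f(t_1,\dots,t_m)$ is $\delta(q,f,p_1,\dots,p_m)$ with each call $(q',i)$ replaced by the output of $q'$ on $t_i$. The output of $N$ on a tree with look-ahead state $p$ is obtained in the same way from $\mathit{init}(p)$. A transducer is *without look-ahead* if it has only one look-ahead state.

The *state sequence* at the root lists the states in the initial word. If a node has sequence $q_1,\dots,q_j$, then its $i$-th child has the sequence of states called on that child in the concatenated right-hand sides of $q_1,\dots,q_j$. The transducer is *$k$-copying* if all state sequences on trees of its domain have length at most $k$. An STW is a transducer without look-ahead whose initial word contains exactly one state and whose rules call each child exactly once, from left to right.

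**Targets.** A *target* is a pair $(N,D)$, where $N$ is $k$-copying, $D$ is unambiguous, and $N$ is defined on all of $L(D)$. It defines the restriction $\tau$ of $N$ to $L(D)$. Its *thickness* $\theta$ is the least number with this property: if some tree is accepted from a state $\sigma$ of $D$ and has look-ahead state $p$, then so does a tree of size at most $\theta$.

We relabel each tree of $L(D)$ with the transitions of its accepting run. This takes polynomial time and preserves sizes, and we undo it at the end of Section 4.2. So we may assume that each symbol occurs in exactly one transition of $D$. A tree is then accepted from at most one state of $D$, its *sort*.

A *type* is a pair of a sort and a look-ahead state that is realized by a subtree of a tree in $L(D)$. A tree realizing such a pair is *typed*. Subtrees of typed trees are typed. Replacing a subtree by another of the same type preserves membership in $L(D)$ and the types of all ancestors.

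**Tuple Form.** A *template* with arguments of lengths $l_1,\dots,l_m$ is a tuple $\rho$ of words over $\Delta$ and the variables $x_{i,j}$, $1\le j\le l_i$. In the concatenation of its components, every variable must occur exactly once, and $x_{i,1},\dots,x_{i,l_i}$ must occur in this order. Substituting tuples of words gives a tuple $\rho(w^1,\dots,w^m)$. The *constants* of $\rho$ are the maximal variable-free factors of its components.

A transducer in *tuple form* has rules
$$q\to f(q_1,\dots,q_m):\rho,$$
where $\rho$ has $k$ components and $m$ arguments of length $k$. The look-ahead selects the state at the root and the rule at each node. A state $q$ computes a $k$-tuple $\mathit{val}_q(t)$ by applying $\rho$ to the tuples of the children. The output is the concatenation of the tuple at the root. Splitting each state into $k$ states, one per component, turns this into a $k$-copying transducer as defined above.

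*Example 1.* The rules $q\to a:(a,a)$, $\;q\to b:(b,b)$ and
$$q\to f(q,q):(x_{1,1}x_{2,1},\;x_{2,2}x_{1,2})$$
print the leaves of a tree from left to right and then from right to left. With look-ahead, a different template could be used whenever the left subtree contains an odd number of $a$'s.

**Lemma 2.** *The transformation $\tau$ is defined by a transducer $M$ in tuple form, of size polynomial in $\|N\|+\|D\|$, with the following properties.*

1. *Each state has a type, each type belongs to some state, and each state is used on some tree of $L(D)$.*
2. *If $f$ applied to trees of types $p_1,\dots,p_m$ gives the type of $q$, then there is exactly one rule $q\to f(q_1,\dots,q_m):\rho$ in which each $q_i$ has type $p_i$. There are no other rules.*
3. *There is exactly one root state for each type whose sort is initial in $D$.*

*If $N$ is an STW and $k=1$, then each template lists the children from left to right.*

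*Proof.* Take the root states, together with all pairs of a type and a state sequence that occur at a node of a tree in $L(D)$. There are polynomially many, as $k$ is fixed.

Fix such a state and $f,p_1,\dots,p_m$ as in item 2. For a state with sequence $q'_1,\dots,q'_j$, form the tuple of the corresponding $j$ right-hand sides of $N$. For a root state, form the single word obtained by substituting right-hand sides into the initial word. These right-hand sides exist and together call each child at most $k$ times. Indeed, we can substitute a tree $f(t_1,\dots,t_m)$ with the given types at a node where the state occurs, and the result is in $L(D)$.

Pad the tuple to length $k$ with empty words. The calls to child $i$ give the state sequence of $q_i$. Replace the $l$-th of these calls by $x_{i,l}$, and append the unused variables, in order, to the last component. By induction on the tree, each state computes its intended outputs followed by empty words. The remaining claims hold by construction. ∎

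We fix this $M$, write $n$ for its number of states, and put $c=2k+1$. The learner does not know $M$.

## 3 A Linear Representation with Small Witnesses

**Words as Numbers.** Let $B=|\Delta|+1$ and identify $\Delta$ with the nonzero digits in base $B$. The value $\mathit{num}(u)$ of a word then determines the word. For a tuple $w=(w_1,\dots,w_l)$, let $\varphi(w)\in\mathbb Q^{2l+1}$ have the coordinates
$$e_j(w)=B^{|w_{j+1}\cdots w_l|}\quad(0\le j\le l),\qquad \mathit{num}(w_j)\,e_j(w)\quad(1\le j\le l).$$
Note that $e_l(w)=1$.

**Lemma 3.** *For every template $\rho$ there is a multilinear map $\nu_\rho$ such that*
$$\varphi(\rho(w^1,\dots,w^m))=\nu_\rho(\varphi(w^1),\dots,\varphi(w^m)).$$
*For bounded $m$ it is computable in polynomial time.*

*Proof.* Consider the concatenation of the components of $\rho$. A coordinate $e_j$ on the left is $B$ raised to the length, after substitution, of a suffix of this concatenation. A coordinate of the second kind is a sum over the symbols $\xi$ of one component. The summand is the value of $\xi$ times $B$ raised to the length of the suffix following $\xi$, both taken after substitution.

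A suffix contains a final segment of the variables of each argument. If $\xi=x_{i,j}$, that segment for argument $i$ is $x_{i,j+1},\dots,x_{i,l_i}$. Each term is therefore a constant times a product of one coordinate from each $\varphi(w^i)$. ∎

**Environments.** A *pattern* $\pi$ is a template of the form $\pi(w)=u_0w_1u_1\cdots w_ku_k$. By Lemma 3 it has a linear form $\hat\pi$ on $\mathbb Q^c$ with $\hat\pi(\varphi(w))=1+\mathit{num}(\pi(w))$. We write $\iota$ for the pattern with empty constants.

An *environment* of a state consists of a context that leads to the state and the pattern that $M$ writes around its tuple. Formally, $(x,\iota)$ is an environment of every root state. Suppose that $(C,\pi)$ is an environment of $q$, that $q\to f(q_1,\dots,q_m):\rho$ is a rule, and that $t_j$ has the type of $q_j$ for $j\ne i$. Then $q_i$ has the environment
$$C'=C[f(t_1,\dots,x,\dots,t_m)],\qquad \pi'(w)=\pi\big(\rho(\mathit{val}_{q_1}(t_1),\dots,w,\dots,\mathit{val}_{q_m}(t_m))\big),$$
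with $x$ and $w$ in position $i$. For every environment $(C,\pi)$ of $q$ and every $t$ of the type of $q$, we have $\tau(C[t])=\pi(\mathit{val}_q(t))$.

Let $\varphi_q(t)=\varphi(\mathit{val}_q(t))$ if $t$ has the type of $q$, and $\varphi_q(t)=0$ otherwise. Let $Y_q\subseteq\mathbb Q^c$ be the span of these vectors. Let $P_q$ be the span of the restrictions to $Y_q$ of the forms $\hat\pi$, over all environments $(C,\pi)$ of $q$. Both spaces have dimension at most $c$. In the notation above, Lemma 3 and linearity give
$$\nu_\rho(Y_{q_1},\dots,Y_{q_m})\subseteq Y_q,\tag{1}$$
$$\hat\pi'(y)=\hat\pi\big(\nu_\rho(\varphi_{q_1}(t_1),\dots,y,\dots,\varphi_{q_m}(t_m))\big)\quad\text{for }y\in Y_{q_i}.\tag{2}$$

**The Hankel Matrix.** Put $s(t)=1+\mathit{num}(\tau(t))$ for $t\in L(D)$, and $s(t)=0$ otherwise. The *Hankel matrix* has the entry $s(C[t])$ in row $t$ and column $C$. Let $d$ be its rank, and let $\Phi(t)=(\varphi_q(t))_q\in\mathbb Q^{cn}$.

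Fix $C$ and a type $p$. Either $s(C[t])=0$ for all $t$ of type $p$, or some state $q$ of type $p$ has an environment $(C,\pi)$ and $s(C[t])=\hat\pi(\varphi_q(t))$ for all these $t$. Untyped trees have zero rows. Summing over $p$ shows that $s(C[t])$ is a linear function of $\Phi(t)$. Hence $d\le cn$.

**Small Witnesses.** Counting dimensions bounds the height of the trees needed to span these spaces, but leaves their size exponential. The next lemma lets us bound their branching as well.

**Lemma 4.** *Let $k\ge0$ and $J\ge2^k$. Let $w(z)$ be a tuple of words of fixed length that depends on $z\in\{0,1\}^J$. Suppose that each component is assigned to one bit and depends only on that bit, and that each bit has at most $k$ components. Then there is $\alpha:\{0,1\}^J\to\mathbb Q$ such that*
$$\alpha(1,\dots,1)\ne0\qquad\text{and}\qquad\sum_z\alpha(z)\,\varphi(w(z))=0.$$

*Proof.* Call such an $\alpha$ a *relation* for $w$. We make two observations.

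(a) If bit $i$ has no component, then $(-1)^{z_i}$ is a relation.

(b) Cut $w$ into a left part $w'$ and a right part $w''$, and let $X',X''$ be disjoint sets of bits. Suppose that $\alpha'(z_{X'})$ is a relation for the subtuple of $w'$ assigned to $X'$, and that $\alpha''(z_{X''})$ is a relation for the subtuple of $w''$ assigned to $X''$. Let $\Lambda(z_{X'})$ be the total length of the components of $w''$ assigned to $X'$. Then
$$\alpha(z)=\alpha'(z_{X'})\,B^{-\Lambda(z_{X'})}\,\alpha''(z_{X''})$$
is a relation for $w$.

To see this, write $|w''|$ for the total length of the words in $w''$. A coordinate of $\varphi(w)$ is either a coordinate of $\varphi(w'')$, or $B^{|w''|}$ times a coordinate of $\varphi(w')$. In the first case, fix the bits outside $X''$. By Lemma 3 the coordinate is a linear form in $\varphi$ of the subtuple of $w''$ assigned to $X''$, so the sum over $z_{X''}$ vanishes. In the second case, fix the bits outside $X'$. Then $|w''|-\Lambda$ is constant, and the sum over $z_{X'}$ vanishes for the same reason.

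We now use induction on $k$. Observation (a) settles $k=0$ and lets us assume that every bit has a component. If all components of some bit $i$ precede all components of some bit $j$, cut between them and apply (a) and (b) with $X'=\{j\}$ and $X''=\{i\}$.

Otherwise $k\ge2$. Consider the first component of each bit, and cut just after the rightmost of these. The bit that owns it has exactly one component on the left. Every other bit has a component on each side. So every bit has at most $k-1$ components on each side. Split the bits into two sets of size at least $2^{k-1}$, and apply the induction hypothesis and (b). ∎

Put $\ell_0=2^kcn^2(1+r\theta)$ and $\ell=1+cnr\ell_0$. A tree or context is *small* if its size is at most $\ell=O(n^3\theta)$.

**Theorem 5.**

1. *For each type $p$, the span of $\{\Phi(t): t\text{ of type }p\}$ is generated by trees of type $p$ and size at most $\ell_0$.*
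2. *Each $P_q$ is generated by environments with small contexts.*
3. *The Hankel matrix restricted to small trees and small contexts has rank $d$.*

*Proof.* 1. Call a typed tree $t$ *essential* if $\Phi(t)$ is not a linear combination of vectors $\Phi(t')$ with $|t'|<|t|$. Vectors of different types have disjoint supports, so such a combination can always be restricted to the type of $t$. The essential trees of type $p$ therefore generate the required span.

Subtrees of an essential tree are essential. Indeed, by Lemma 3, $\Phi(C[t'])$ is linear in $\Phi(t')$ when the type of $t'$ is fixed. Essential trees of distinct sizes have independent vectors, so a branch of an essential tree has at most $cn$ nodes.

Suppose that a typed tree $t$ has $2^kn$ pairwise disjoint subtrees of size greater than $\theta$. Give each state $q$ of the type of $t$ its own group of $2^k$ of them, and give each chosen subtree a bit. Let $t_z$ be the tree in which each subtree with bit $0$ is replaced by a fixed tree of the same type and of size at most $\theta$.

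Outside the chosen subtrees, the computation from $q$ on $t_z$ does not depend on $z$. Let $z^q$ be the bits of the group of $q$. Let $w^q(z^q)$ list, in output order, the words that this group contributes to $\mathit{val}_q(t_z)$. Each bit contributes $k$ words, so Lemma 4 gives a relation $\alpha_q$ for $w^q$. When the other bits are fixed, $\mathit{val}_q(t_z)$ is a template applied to $w^q(z^q)$. By Lemma 3, $\sum_{z^q}\alpha_q(z^q)\varphi_q(t_z)=0$. Consequently
$$\sum_z\Big(\prod_q\alpha_q(z^q)\Big)\Phi(t_z)=0.$$
The coefficient of $t=t_{(1,\dots,1)}$ is nonzero and every other $t_z$ is smaller. So $t$ is not essential.

In an essential tree, call a node *heavy* if its subtree has size greater than $\theta$. We have shown that there are fewer than $2^kn$ lowest heavy nodes, and hence at most $2^kcn^2$ heavy nodes. If the root is heavy, all other nodes lie in subtrees of size at most $\theta$ attached to heavy nodes. In either case the tree has size at most $\ell_0$.

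2. Let $P_q^j$ be the subspace generated by environments whose hole has depth at most $j$. By (2), the family $(P_q^{j+1})_q$ is determined by $(P_q^j)_q$ in a way that does not depend on $j$. These families increase and have total dimension at most $cn$, so they are constant from $j=cn$ on. Equation (2) is linear in each $\varphi_{q_l}(t_l)$. By induction on the depth, we may thus take all trees beside the path to the hole to be essential. The resulting contexts are small.

3. By item 1, the rows of small trees span all rows. Now view a column as a function $g$ of the tree. The columns of depth at most $j+1$ are the column of $x$ and the functions $t\mapsto g(f(t_1,\dots,t,\dots,t_m))$ with $g$ of depth at most $j$. This expression is linear in $g$ and in each $\Phi(t_l)$. As in item 2, depth $d\le cn$ and essential side trees suffice, so the columns of small contexts span all columns. A submatrix on spanning rows and spanning columns has the full rank. ∎

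## 4 Learning Transducers with Copying

### 4.1 Learning framework

A learner receives $D$ and a *sample* $S$, which is a finite partial function from $L(D)$ to $\Delta^*$. It returns a transducer consistent with $S$ or, if this is allowed, abstains. A sample $S_0\subseteq\tau$ is *characteristic* if the learner returns a transducer defining exactly $\tau$ on every sample $S$ with $S_0\subseteq S\subseteq\tau$.

The model of [16] bounds the number of examples in $S_0$. We also bound their size, since one huge example would otherwise pay for an exhaustive search. Some dependence on $\theta$ is unavoidable, because a DTA can accept a single tree of exponential size. Thickness plays the same role in the learning of grammars [24].

A transducer has *circuit look-ahead* if its look-ahead states are bit strings of a fixed length, and Boolean circuits compute the look-ahead transitions and select the initial word and the rules from explicit lists. Its look-ahead is still a finite automaton, and it can be run in time polynomial in its description and the input.

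**Theorem 6.** *Fix $k,r\ge1$. Each of the following classes has a learner that runs in time polynomial in $\|S\|+\|D\|$. Every target $(N,D)$ in the class has a characteristic sample with $\mathrm{poly}(\|N\|+\|D\|)$ examples and total size at most $\theta\cdot\mathrm{poly}(\|N\|+\|D\|)$.*

1. *$N$ is a $k$-copying transducer with look-ahead, $D$ is unambiguous, and ranks are at most $r$. The learner never abstains and returns a $k$-copying transducer with circuit look-ahead.*
2. *$N$ is a $k$-copying transducer without look-ahead, $D$ is a DTA, and ranks are at most $r$. The learner abstains or returns a $k$-copying transducer without look-ahead.*
3. *$N$ is an STW, $D$ is a DTA, and ranks are arbitrary. The learner abstains or returns an STW.*

For word inputs ($r=1$), $\theta$ is at most the number of pairs of a state of $D$ and a look-ahead state. For total transducers without look-ahead and the one-state automaton $D$, we have $\theta=1$. In both cases the total size of the sample is polynomial in the target alone. In item 3, abstaining cannot be avoided unless P = NP [16, Theorem 8].

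### 4.2 Learning Algorithm

The *subtrees* and *contexts of $S$* are the $t$ and $C$ such that $C[t]$ is an input of $S$. We write $\mathit{Fac}(S)$ for the set of factors of its outputs. A value $s(t)$ is *known* if $t$ is an input of $S$ or $t\notin L(D)$.

**The Numerical Representation.** The first step is the usual Hankel construction. We order pairs $(t,C)$ by $\max(|t|,|C|)$ and break ties lexicographically.

**Algorithm 1** $\mathsf{represent}_D(S)$

1. Start with an empty list of pairs $(\bar t_i,\bar C_i)$.
2. While possible, append the least pair of a subtree and a context of $S$ for which the enlarged matrix $(s(\bar C_j[\bar t_i]))_{i,j}$ is known and invertible.
3. Let $\bar v_i=(s(\bar C_j[\bar t_i]))_j$. On this basis define a linear form $\lambda$ and multilinear maps $\mu_f$ by
$$\lambda(\bar v_i)=s(\bar t_i),\qquad \mu_f(\bar v_{i_1},\dots,\bar v_{i_m})=\big(s(\bar C_j[f(\bar t_{i_1},\dots,\bar t_{i_m})])\big)_j.$$
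4. Fail if the list is empty or a required value is unknown. Otherwise return $\lambda$ and the $\mu_f$.

In this subsection $d$ denotes the length of the list. It will equal the Hankel rank on characteristic samples. Let $h(t)\in\mathbb Q^d$ be the value of $t$ under the maps $\mu_f$. For a context $C$, the linear form $\hat C$ evaluates $C$ with a given vector in the hole and then applies $\lambda$.

**Candidate States and Rules.** A *candidate* is a pair $F=(E,U)$, where

- $E$ is a set of at most $c+1$ pairs $(C,\pi)$ of a context of $S$ and a pattern with constants in $\mathit{Fac}(S)$;
- $U$ is a set of at most $c$ tuples in $\mathit{Fac}(S)^k$.

It is *initial* if $(x,\iota)\in E$. It determines the subspace
$$Z_F=\{(v,y)\in\mathbb Q^d\times\mathbb Q^c:\ y\in\operatorname{span}\varphi(U),\ \ \hat C(v)=\hat\pi(y)\text{ for all }(C,\pi)\in E\}.$$
We want the state $F$ to produce on $t$ some tuple $w$ with $(h(t),\varphi(w))\in Z_F$. This tuple need not be the one that $M$ produces.

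*Example 7.* The set $U$ is there because choices that are harmless separately can interact. Applied to $(a,\varepsilon)$ and $(\varepsilon,b)$, the word $x_{1,1}x_{2,1}x_{1,2}x_{2,2}$ gives $ab$. It still gives $ab$ if we replace only the first tuple by $(\varepsilon,a)$, or only the second by $(b,\varepsilon)$. Making both replacements gives $ba$.

A *candidate rule* is a rule $F\to f(F_1,\dots,F_m):\rho$ in tuple form, between candidates, with constants in $\mathit{Fac}(S)$. It is *valid on* subspaces $W_1,\dots,W_m\subseteq\mathbb Q^d$ if
$$\big(\mu_f(v_1,\dots,v_m),\ \nu_\rho(y_1,\dots,y_m)\big)\in Z_F\quad\text{whenever }(v_i,y_i)\in Z_{F_i}\cap(W_i\times\mathbb Q^c)\text{ for all }i.\tag{3}$$
The map in (3) is multilinear in the pairs $(v_i,y_i)$. Validity can therefore be tested on bases, in polynomial time. It is preserved when the $W_i$ shrink.

**Rounding Subspaces.** To apply a rule safely, the transducer needs subspaces $W_i$ that contain $h(t_i)$ and are small enough for (3). It cannot store the lines spanned by the $h(t_i)$, as there may be infinitely many. It will instead store linear equations with bounded integer coefficients. The following procedure is the standard search for integer relations by lattice reduction [13, 18].

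**Lemma 8.** *There is a polynomial-time procedure $\mathsf{round}(W,\beta)$ that takes generators of a subspace $W\subseteq\mathbb Q^d$ and an integer $\beta\ge1$ in binary. It returns a list $R$ of at most $d$ integer vectors of Euclidean norm at most $2^d\beta$ such that*

1. *$W\subseteq R^\perp$;*
2. *$R^\perp\subseteq X$ for every subspace $X\supseteq W$ such that $X^\perp$ is spanned by integer vectors of norm at most $\beta$.*

*Proof.* We use two classical facts. A basis of the lattice of integer solutions of a homogeneous rational linear system is computable in polynomial time [21, Chapter 5]. Any basis of an integer lattice can be transformed in polynomial time into a basis $b_1,\dots,b_l$ whose Gram–Schmidt vectors satisfy $|b_i|^2\le2^{j-1}|b_j^*|^2$ for $i\le j$ [18].

Apply both facts to $\mathbb Z^d\cap W^\perp$. Let $j$ be the largest index with $|b_j^*|\le\beta$, or $0$ if there is none, and return $b_1,\dots,b_j$. The norm bound and item 1 follow at once. A lattice vector whose last nonzero coefficient has index $i$ has norm at least $|b_i^*|$. So all lattice vectors of norm at most $\beta$ lie in the span of $R$. For $X$ as in item 2 we have $X^\perp\subseteq W^\perp$, and hence $X^\perp\subseteq\operatorname{span}R$. ∎

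**The Learner with Look-Ahead.** A look-ahead state is a pair $(R,G)$, where $R$ is a list as in Lemma 8 and $G$ is a set of candidates. Suppose that the children of an $f$-node have look-ahead states $(R_i,G_i)$. A candidate rule $F\to f(F_1,\dots,F_m):\rho$ is *enabled* at this node if it is valid on $R_1^\perp,\dots,R_m^\perp$ and $F_i\in G_i$ for all $i$. We fix an order on candidates and on candidate rules.

The *table of $S$* is the transducer whose look-ahead has one state per subtree of $S$ and a sink, and whose initial words are the outputs prescribed by $S$. It makes no calls and is consistent with $S$.

**Algorithm 2** $\mathsf{learner}_D(S)$

1. Run $\mathsf{represent}_D(S)$. If it fails, return the table of $S$.
2. List all candidates and candidate rules.
3. Let $\gamma$ be the least positive integer that bounds the absolute values of the coordinates of $h(t)$ for all subtrees $t$ of $S$. Put $\beta=d\cdot d!\cdot\gamma^d$.
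4. Build a transducer $H$ in tuple form, with the candidates as states.
   - On $f$ and $(R_1,G_1),\dots,(R_m,G_m)$, the look-ahead moves to $(R,G)$. Here $R=\mathsf{round}(\operatorname{span}\mu_f(R_1^\perp,\dots,R_m^\perp),\beta)$, and $G$ is the set of left-hand sides of enabled rules.
   - At a root with look-ahead state $(R,G)$, start in the first initial candidate in $G$. If there is none, the output is undefined.
   - In state $F$, apply the first enabled rule with left-hand side $F$.
5. Return $H$ if it is consistent with $S$. Otherwise return the table of $S$.

**The Learner without Look-Ahead.** This variant also runs Algorithm 1, abstaining on failure, and lists the candidates. For each sort $\sigma$, let $W_\sigma$ be the span of the $h(t)$ over the subtrees $t$ of $S$ of that sort. By repeated deletion, compute the greatest set $\mathcal X$ of pairs $(F,\sigma)$ with the following property:

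> For every transition $\sigma\to f(\sigma_1,\dots,\sigma_m)$ of $D$, some candidate rule $F\to f(F_1,\dots,F_m):\rho$ is valid on $W_{\sigma_1},\dots,W_{\sigma_m}$ and has $(F_i,\sigma_i)\in\mathcal X$ for all $i$.

Take $\mathcal X$ as the set of states, and keep the first such rule for each pair and each transition. Start in a pair $(F,\sigma_0)\in\mathcal X$ with $F$ initial and $\sigma_0$ the initial state of $D$. Abstain if there is no such pair or if the result is inconsistent with $S$. A returned transducer has domain exactly $L(D)$.

**Undoing the Relabelling.** If $D$ is a DTA, a sort and an original label determine the transition. The states of the second learner carry the sort, so its output can be read directly over the original alphabet.

For Algorithm 2, the new look-ahead stores, for each state $\sigma$ of $D$, whether the subtree has a run from $\sigma$. If so, it also stores the old look-ahead state of the subtree relabelled by that run. Since the run is unique, this information can be updated bottom-up, and it determines the transition used from $\sigma$. The top-down states carry $\sigma$, starting from the unique initial state that accepts the tree. The increase in size is polynomial.

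**Lemma 9.** *Both learners run in time polynomial in $\|S\|+\|D\|$. Every transducer they return is $k$-copying and consistent with $S$.*

*Proof.* There are at most $\|S\|$ subtrees and contexts, and $O(\|S\|^2)$ factors. Thus $d\le\|S\|$, there are $\|S\|^{O(k^2)}$ candidates, and the number of candidate rules is polynomial, with exponent $O(k^2r)$.

Each $\mu_f$ has at most $d^{r+1}$ coefficients, of polynomial bit length. Putting them over a common denominator shows that $h(t)$ and $\hat C$ have bit length polynomial in the input size and in $|t|$ or $|C|$. Hence $\log\beta$ is polynomial, and look-ahead states are bit strings of polynomial length.

By Lemma 8 and linear algebra, the three operations in step 4 take polynomial time. The standard simulation of algorithms by circuits converts them into circuits in polynomial time. The computation of $\mathcal X$ and the consistency tests are polynomial too. Finally, every output is a table or is in tuple form. ∎

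### 4.3 A Characteristic Sample

**Representative Samples.** Imagine running steps 1 and 2 of Algorithm 1 with all trees, contexts and values of $s$ available. An invertible $j\times j$ submatrix of a matrix of rank greater than $j$ can be enlarged to an invertible one by one row and one column, because its Schur complement is nonzero. By Theorem 5(3) and the choice of the order, this run selects exactly $d$ pairs, all small, where $d$ is the Hankel rank.

From now on $(\bar t_i,\bar C_i)$ denotes these pairs. Put
$$h_\tau(t)=(s(\bar C_j[t]))_j\in\mathbb Z^d,\qquad V_p=\operatorname{span}\{h_\tau(t):t\text{ of type }p\}.$$
A sample $S\subseteq\tau$ is *representative* if it satisfies these conditions.

**(R1)** It contains the examples for all trees of $L(D)$ among the $\bar t_i$, $\bar C_j[\bar t_i]$ and $\bar C_j[f(\bar t_{i_1},\dots,\bar t_{i_m})]$.

**(R2)** Each $V_p$ is generated by subtrees of $S$ of type $p$.

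**(R3)** Each $Y_q$ is generated by tuples $\mathit{val}_q(t)$ in $\mathit{Fac}(S)^k$.

**(R4)** Each $P_q$ is generated by environments $(C,\pi)$ of $q$ such that $C$ is a context of $S$ and the constants of $\pi$ are in $\mathit{Fac}(S)$.

**(R5)** All constants in the rules of $M$ are in $\mathit{Fac}(S)$.

Adding further examples of $\tau$ preserves these conditions. The first depends only on $\tau$ and $D$, and the others only ask that the sample exercise $M$ sufficiently. In particular, no example serves as an encoding of $M$.

**Lemma 10.** *There is a representative sample with $\mathrm{poly}(\|N\|+\|D\|)$ examples and total size at most $\theta\cdot\mathrm{poly}(\|N\|+\|D\|)$.*

*Proof.* Include the $O(|\Sigma|d^{r+1})$ examples required by (R1). For each type $p$, use Theorem 5 to choose a set $T_p$ of at most $cn$ small trees whose vectors $\Phi$ generate the span for $p$, and fix $t_p\in T_p$. For each state $q$, choose at most $c$ environments with small contexts that generate $P_q$. Every state has an environment and $s$ is positive on $L(D)$, so $P_q\neq0$. Let $C_q$ be one of the chosen contexts.

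For each state $q$, of type $p$, add the examples for the following trees.

- $C_q[t]$ for all $t\in T_p$. This gives (R3). It also gives (R2), since $h_\tau$ is linear in $\Phi$.
- $C[t_p]$ for each chosen environment $(C,\pi)$. This gives (R4).
- $C_q[f(t_{p_1},\dots,t_{p_m})]$ for each rule of $q$ with symbol $f$ and child types $p_1,\dots,p_m$. This gives (R5).

There are polynomially many inputs, each of size at most $(r+1)\ell=O(n^3\theta)$. The transducer $M$ applies one rule per node, so the output on $t$ has length at most $\|M\|\,|t|$. ∎

**Correctness on Representative Samples.** Fix a representative sample $S$.

**Lemma 11.** *Algorithm 1 succeeds. Moreover $h=h_\tau$, and $\hat C(h(t))=s(C[t])$ for all $C$ and $t$.*

*Proof.* Suppose that the algorithm has selected the first $j<d$ of the pairs $(\bar t_i,\bar C_i)$. By (R1), the matrix enlarged by the next pair is known. It is invertible, so its new row and its new column each contain a nonzero entry. These entries come from examples in $S$. Hence $\bar t_{j+1}$ is a subtree of $S$ and $\bar C_{j+1}$ is a context of $S$. This pair is the least among all pairs giving an invertible matrix, so it is selected. After $d$ steps no enlargement exists, and (R1) supplies the values for step 3.

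The rows of the $\bar t_i$ form a basis of the Hankel rows. So if $h_\tau(t)=\sum_i a_i\bar v_i$, then $s(C[t])=\sum_i a_i\,s(C[\bar t_i])$ for every $C$. Taking $C=x$ gives $\lambda(h_\tau(t))=s(t)$. Applying the same identity to one child at a time gives
$$h_\tau(f(t_1,\dots,t_m))=\mu_f(h_\tau(t_1),\dots,h_\tau(t_m)).$$
The remaining claims follow by induction. ∎

For each state $q$ of $M$ we define a candidate $F_q=(E_q,U_q)$. Take for $U_q$ at most $c$ generating tuples from (R3). Take for $E_q$ at most $c$ generating environments from (R4), and add $(x,\iota)$ if $q$ is a root state.

**Lemma 12.** *Let $q\to f(q_1,\dots,q_m):\rho$ be a rule of $M$, with child types $p_1,\dots,p_m$. Then $F_q\to f(F_{q_1},\dots,F_{q_m}):\rho$ is a candidate rule, and it is valid on $V_{p_1},\dots,V_{p_m}$.*

*Proof.* It is a candidate rule by (R5). For any state $q$, of type $p$, put
$$I_q=\operatorname{span}\{(h(t),\varphi_q(t)):t\text{ of type }p\},\qquad K_q=\{y\in Y_q:\text{all forms in }P_q\text{ vanish at }y\}.$$
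We claim that
$$Z_{F_q}\cap(V_p\times\mathbb Q^c)=I_q+(\{0\}\times K_q).\tag{4}$$
The inclusion from right to left follows from Lemma 11 and the identity $\tau(C[t])=\pi(\mathit{val}_q(t))$ for environments. Conversely, let $(v,y)$ belong to the left side. Since $v\in V_p$, there is $y'$ with $(v,y')\in I_q$. Then $y-y'\in Y_q$, and $\hat\pi(y-y')=0$ for all $(C,\pi)\in E_q$. These forms generate $P_q$, so $y-y'\in K_q$. This proves (4).

By (4) and multilinearity, it suffices to check (3) when each argument is either a generator $(h(t_i),\varphi_{q_i}(t_i))$ of $I_{q_i}$ or a pair $(0,y_i)$ with $y_i\in K_{q_i}$.

If all arguments are of the first kind, which includes the case $m=0$, the result is the generator of $I_q$ given by $f(t_1,\dots,t_m)$.

Otherwise, let argument $i$ be of the second kind. The result is $(0,y)$ with $y=\nu_\rho(y_1,\dots,y_m)$, where $y_j\in Y_{q_j}$ for all $j$. By (1), $y\in Y_q$. Let $(C,\pi)$ be any environment of $q$. For $j\ne i$, expand $y_j$ as a combination of vectors $\varphi_{q_j}(t_j)$ with $t_j$ of type $p_j$. By (2), $\hat\pi(y)$ becomes a combination of values $\hat\pi'(y_i)$ for environments of $q_i$. All of these are zero. Hence $y\in K_q$ and $(0,y)\in Z_{F_q}$. ∎

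**Lemma 13.** *On a representative sample, Algorithm 2 returns a transducer defining $\tau$. If $N$ has no look-ahead and $D$ is a DTA, then so does the learner without look-ahead.*

*Proof. Soundness.* Consider a computation in which each rule is valid on subspaces that contain the vectors $h(t_i)$ of the children. By (3), Lemma 3 and induction, a state $F$ that produces $w$ on $t$ satisfies $(h(t),\varphi(w))\in Z_F$. If $F$ is initial, Lemma 11 gives
$$s(t)=\hat x(h(t))=\hat\iota(\varphi(w))=1+\mathit{num}(w_1\cdots w_k).$$
Thus $t\in L(D)$ and $\tau(t)=w_1\cdots w_k$.

*With look-ahead.* Let $(R(t),G(t))$ be the look-ahead state of $H$ on $t$, and put $W(t)=R(t)^\perp$. Lemma 8(1) and induction give $h(t)\in W(t)$. By soundness, $H$ agrees with $\tau$ wherever it is defined. It remains to show that $H$ is defined on all of $L(D)$.

By (R2), $V_p$ has a basis of integer vectors with entries of absolute value at most $\gamma$. By Cramer's rule, $V_p^\perp$ has a basis whose nonzero entries are, up to sign, minors of the matrix formed by these vectors. So $V_p^\perp$ is spanned by integer vectors of norm at most $d\cdot d!\cdot\gamma^d=\beta$.

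We now prove by induction that, for every tree $t$ of type $p$,
$$W(t)\subseteq V_p\qquad\text{and}\qquad F_q\in G(t)\ \text{ for all states $q$ of type }p.$$
Let $t=f(t_1,\dots,t_m)$ have child types $p_1,\dots,p_m$. By the induction hypothesis and multilinearity,
$$\mu_f(W(t_1),\dots,W(t_m))\subseteq\mu_f(V_{p_1},\dots,V_{p_m})\subseteq V_p.$$
Lemma 8(2) with $X=V_p$ gives $W(t)\subseteq V_p$. Now let $q$ have type $p$, and take its rule for $f$ and these child types. The candidate rule of Lemma 12 is valid on the $V_{p_i}$, hence on the $W(t_i)$. Also $F_{q_i}\in G(t_i)$ for all $i$. The rule is therefore enabled, and $F_q\in G(t)$.

For $t\in L(D)$, the root state of its type thus provides an initial candidate in $G(t)$. By the definition of enabled rules, a computation that starts in a member of $G(t)$ never blocks. So $H$ defines $\tau$, and it passes the consistency test.

*Without look-ahead.* Here types are just sorts, and $W_\sigma=V_\sigma$ by (R2). By Lemmas 2 and 12, the set of pairs $(F_q,\text{type of }q)$ has the property defining $\mathcal X$, so it is contained in $\mathcal X$. The root state provides a starting pair. The constructed transducer has domain $L(D)$. Every tree $t$ of sort $\sigma$ has $h(t)\in W_\sigma$, so by soundness the transducer defines $\tau$. ∎

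Lemmas 9, 10 and 13 establish items 1 and 2 of Theorem 6.

**Sequential Transducers of Any Rank.** For item 3, first suppose that ranks are at most $2$. Run the learner without look-ahead with $k=1$, using only templates that list the children from left to right. Its output is an STW. By the last sentence of Lemma 2, the rules used in Lemma 12 remain available, so the proof of Lemma 13 still applies.

For arbitrary ranks, encode $f(t_1,\dots,t_m)$ recursively as
$$f_1(t_1,f_2(t_2,\dots f_m(t_m,f_{m+1})\dots)),$$
where $f_{m+1}$ is a leaf. This at most doubles the size of a tree. An STW rule $u_0q_1u_1\cdots q_mu_m$ becomes a chain of rules through fresh states. At $f_i$, for $i\le m$, the chain prints $u_{i-1}$, calls $q_i$ on the left child and continues on the right child. At $f_{m+1}$ it prints $u_m$. The transitions of $D$ are split in the same way.

The encoded target is an STW with a DTA, of polynomial size and of thickness $O(\|D\|\theta)$. We learn it from the encoded sample. In the returned STW, each rule for $f_1$ is followed by a unique chain of rules for $f_2,\dots,f_{m+1}$. Substituting along these chains gives an STW over the original alphabet that computes the decoded transformation. Decoding the characteristic sample gives the stated bounds. This completes the proof of Theorem 6. ∎

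## 5 Conclusion

Learnability from polynomial time and data extends from STWs to every fixed level of the copying hierarchy of MSO-definable tree-to-word transformations, for inputs of bounded rank. The learner uses no origin information, and its output keeps the copying bound of the target.

The result has three limits. The exponent depends on the copying bound and, outside the sequential case, on the rank. The returned transducer is in general neither minimal nor canonical. In the presence of look-ahead, the learned automaton is described by circuits. We leave open whether an explicit look-ahead automaton of polynomial size can be obtained under the same conditions on the sample, and whether transducers with unbounded copying can be learned.

## References

1. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.
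2. J. P. Bell and D. Smertnig. Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields. In *LICS 2023*. arXiv:2209.02260.
3. A. Boiret. Normal form on linear tree-to-word transducers. In *LATA 2016*.
4. A. Boiret, A. Lemay, and J. Niehren. Learning rational functions. In *DLT 2012*.
5. A. Boiret and R. Palenta. Deciding equivalence of linear tree-to-word transducers in polynomial time. In *DLT 2016*. arXiv:1606.03758.
6. M. Bojańczyk. Transducers with origin information. In *ICALP 2014*. arXiv:1309.6124.
7. A. Clark. Learning context free grammars with the syntactic concept lattice. In *ICGI 2010*.
8. C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27(2):125–138, 1997.
9. J. Engelfriet and S. Maneth. Macro tree transducers, attribute grammars, and MSO definable tree translations. *Information and Computation*, 154(1):34–91, 1999.
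10. J. Engelfriet, G. Rozenberg, and G. Slutzki. Tree transducers, L systems, and two-way machines. *Journal of Computer and System Sciences*, 20(2), 1980.
11. E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.
12. A. Habrard and J. Oncina. Learning multiplicity tree automata. In *ICGI 2006*.
13. J. Håstad, B. Just, J. C. Lagarias, and C. P. Schnorr. Polynomial time algorithms for finding integer relations among real numbers. *SIAM Journal on Computing*, 18(5), 1989.
14. J. Karhumäki, W. Plandowski, and W. Rytter. Polynomial size test sets for context-free languages. *Journal of Computer and System Sciences*, 50(1), 1995.
15. G. Laurence, A. Lemay, J. Niehren, S. Staworko, and M. Tommasi. Normalization of sequential top-down tree-to-word transducers. In *LATA 2011*, pages 354–365.
16. G. Laurence, A. Lemay, J. Niehren, S. Staworko, and M. Tommasi. Learning sequential tree-to-word transducers. In *LATA 2014*. hal-00912969.
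17. A. Lemay, S. Maneth, and J. Niehren. A learning algorithm for top-down XML transformations. In *PODS 2010*, pages 285–296.
18. A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.
19. I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research*, 16, 2015.
20. M. Mayer, J. Hamza, and V. Kunčak. Proactive synthesis of recursive tree-to-string functions from examples. In *ECOOP 2017*. arXiv:1701.04288.
21. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
22. H. Seidl, S. Maneth, and G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. *Journal of the ACM*, 65(4), 2018. arXiv:1503.09163.
23. O. Yaghoubi, M. Bojańczyk, A. Lopez, and R. Stefański. Regularity as seen by Alice and Bob. arXiv:2607.13782, 2026.
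24. R. Yoshinaka. Identification in the limit of $k,l$-substitutable context-free languages. In *ICGI 2008*.
25. R. Yoshinaka. General perspective on distributionally learnable classes. In *MoL 2015*, pages 87–98.
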